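\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}_N}
\newcommand{\qrob}{\mathbb{Q}_N}
\newcommand{\veff}{V_{\mathrm{eff}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The effective potential of random flat bundles]
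{The effective potential of random flat bundles near the spectral edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a large deviation principle for the spectra of random flat unitary bundles of large rank over any closed hyperbolic surface, under the Atiyah--Bott--Goldman measure. It holds in an interval below $1/4$ that depends on the surface, and its rate function is the exponent in the functional equation of Selberg's zeta function.
\end{abstract}
\maketitle
\allowdisplaybreaks

\section{Introduction}

Let $X$ be a closed hyperbolic surface of area $|X|$, and let $\rho:\pi_1(X)\to U(N)$ be distributed according to the Atiyah--Bott--Goldman measure $\prob$. As $N\to\infty$, the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the Laplacian on the associated flat bundle fill $[1/4,\infty)$. An eigenvalue below $1/4$ is thus an outlier. It is also a failure of the Riemann hypothesis for the twisted Selberg zeta function $\zeta_\rho$. We ask how likely it is.

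The one-dimensional version of this model is the Jacobi ensemble (Remark \ref{jacobi}). Using \cite{HP} and Guionnet's method \cite{Gu}, Ozeki \cite{Oz} showed that the probability that its spectrum meets a given set is governed by an explicit effective potential. That proof starts from the joint density of the eigenvalues. Without such a density, large deviation principles for extreme eigenvalues are known for sums of two matrices \cite{GM} and for polynomials in independent Haar unitary \cite{Au} or Gaussian \cite{GHR} matrices, with rate functions that are variational in general. For surfaces with cusps, whose fundamental groups are free, Zargar \cite{Za} and Hide \cite{Hi} proved by the method of \cite{HM} that $\lambda_1\ge 1/4-o(1)$ with probability tending to one. For closed surfaces, Magee \cite{Ma} proved that the expected normalized traces converge; see also \cite{Da}. We know of no explicit outlier rate for any hyperbolic surface.

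Our main result, Theorem \ref{main}, identifies the effective potential near the edge. For every closed $X$ there is $s_*(X)>1/2$ such that, for $1/2<s<s_*(X)$,
\begin{equation}\label{intro}
\lim_{N\to\infty}\frac1N\log\prob\big(\lambda_1\le s(1-s)\big)=-|X|\int_0^{s-1/2}t\tan(\pi t)\,dt .
\end{equation}
By Selberg's functional equation \cite{Hej}, the probability is therefore $e^{o(N)}\zeta_\rho(1-s)/\zeta_\rho(s)$, a ratio that does not depend on $\rho$. In particular the rate depends on $X$ only through its genus. We also prove that the costs of $k$ outliers add up, in an interval depending on $X$ and $k$. We do not determine the rate outside these intervals. Some restriction is necessary, because for each fixed $s\in(1/2,1)$ formula \eqref{intro} fails on some surfaces (Remark \ref{window}).

The proof tilts $\prob$ by a Schur function of the heat operator, a variant of the tilt by spherical integrals in \cite{GH,GM}. Integration by parts on the moduli space then gives a nonlinear equation for the boundary values of the outlying eigenfunctions. The key point is that all small solutions of this equation have correlations invariant under the whole group $PSL_2(\mathbb R)$. They can then be computed, and this produces the tangent.

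\section{Atiyah--Bott--Goldman ensemble}

Let $\D$ be the unit disc with the metric $2|dw|/(1-|w|^2)$, let $G=PSU(1,1)$, and let $X=\Gamma\backslash\D$ be a closed surface of genus $\mathsf g\ge2$. The group $\Gamma\subset G$ has generators $a_i,b_i$ with $\prod_{i\le\mathsf g}[a_i,b_i]=1$, and $|\gamma|$ denotes word length. Given a unitary representation $\pi$ of $\Gamma$, a \emph{section} is a map $F$ on $\D$ with $F(\gamma w)=\pi(\gamma)F(w)$. The Laplacian on sections is $\Delta=-(1-|w|^2)^2\partial\bar\partial\ge0$. Local elliptic estimates for $\Delta$ hold with constants independent of $\pi$.

Inner products are linear in the first variable, and $uv^*=\langle\cdot,v\rangle u$. We write $\tr=N^{-1}\Tr$. The trace norm $\|\cdot\|_1$ and the Hilbert--Schmidt norm $\|\cdot\|_2$ are not normalized. The letters $C,c$ denote positive constants independent of $N$.

\begin{definition}
Let $\mathcal M_N$ be the manifold of conjugacy classes of irreducible $\rho\in\mathrm{Hom}(\Gamma,U(N))$. We denote by $\prob$ the conjugation invariant law of $\rho$ whose image on $\mathcal M_N$ is the normalized symplectic volume. The eigenvalues of $\Delta$ on the sections of $\rho$ are $\lambda_1\le\lambda_2\le\cdots$.
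\end{definition}

\begin{remark}\label{jacobi}{\textup(Jacobi ensemble\textup)}
Two projections $P,Q$ define a representation of the group generated by the reflections of $\mathbb R$ at $0$ and $1$, which act by $2P-1$ and $2Q-1$. For $0<\cos^2t<1$, the number $t^2$ is an eigenvalue of the twisted Laplacian exactly when $\cos^2t$ is an eigenvalue of $PQP$.
\end{remark}

We recall two descriptions of $\prob$.

\begin{proposition}\label{known}
\begin{itemize}
\item[(i)] {\rm(\cite{AB,Go1})} The tangent space of $\mathcal M_N$ at $\rho$ consists of the harmonic $\mathfrak u(N)$-valued $1$-forms for $\Ad\rho$. The symplectic volume is the Riemannian volume of the $L^2$ metric.
\item[(ii)] {\rm(\cite{Wi,Fo})} The law of $(\rho(a_i),\rho(b_i))_i$ is the Haar measure of $U(N)^{2\mathsf g}$, conditioned on $\prod[A_i,B_i]=1$ in the sense of the coarea formula.
\end{itemize}
\end{proposition}

Part (ii) is usually stated for $SU(N)$. Multiplying the generators by independent uniform phases gives the case of $U(N)$.

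We need the bulk of the spectrum to be stable at every exponential rate. Let $\gap(\rho)$ be the minimum of $\|[\rho(a_1),Y]\|_2^2+\|[\rho(b_1),Y]\|_2^2$ over traceless $Y$ with $\|Y\|_2=1$. Call $\rho$ \emph{$\delta$-typical} if
\[
\gap(\rho)\ge\delta\quad\text{and}\quad|\tr\rho(\gamma)|\le3N^{-1/100}\ \text{ whenever }\gamma\ne1,\ |\gamma|\le\sqrt{\log N}.
\]

\begin{proposition}\label{typical}
For every $L>0$ there is $\delta>0$ such that, for large $N$, the representation $\rho$ is $\delta$-typical with probability at least $1-e^{-LN}$.
\end{proposition}

The proof enlarges the torus of Goldman's twist flows \cite{Go2} to a group of block matrices.

\begin{proof}
The group $\Gamma$ is the amalgam of the free groups $\Gamma_1=\langle a_1,b_1\rangle$ and $\Gamma_2=\langle a_2,\dots,b_{\mathsf g}\rangle$ over $\mathsf c=[a_1,b_1]$. Put $\rho_i=\rho|_{\Gamma_i}$. Let $\mu^U$ be the coarea disintegration of Haar measure on the fibre $\{\rho_1(\mathsf c)=U\}$. By Proposition \ref{known}(ii), the conditional law of $\rho_1$ given $\rho_2$ is proportional to $\mu^{\rho_2(\mathsf c)}$.

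\step{Step 1. Comparison with Haar measure:}
Let $q_i$ be the density of $\rho_i(\mathsf c)\in SU(N)$ when $\rho_i$ is Haar distributed. By Frobenius' formula, $q_1=\sum_\alpha\chi_\alpha/d_\alpha$, where $\chi_\alpha$ runs over the irreducible characters and $d_\alpha=\chi_\alpha(1)$. The function $q_2$ is a convolution power of $q_1$. Hence $\int q_1q_2\ge1$ and $\|q_2\|_{L^3}\le\|q_1\|_{L^3}$, and the Hausdorff--Young inequality gives $\|q_1\|_{L^3}^{3/2}\le\sum d_\alpha^{-1}$.

With $y_j=\alpha_j-\alpha_{j+1}+1$ and $N\ge3$, Weyl's formula gives $d_\alpha\ge\prod y_j\prod\frac{y_j+y_{j+1}}2\ge\prod y_j^{3/2}$. So $\sum d_\alpha^{-1}\le3^N$, and by the Cauchy--Schwarz and H\"older inequalities
\begin{equation}\label{compare}
\prob(\rho_i\in S)\le3^N\,\mathrm{Haar}(S)^{1/2}\qquad(i=1,2).
\end{equation}

\step{Step 2. The two free factors:}
Let $\rho_1$ be Haar distributed and suppose that $\gap(\rho_1)<\delta$. Cheeger's inequality in the form of \cite{Ha} gives a projection $P$ of rank $1\le r\le N/2$ whose commutators with $\rho(a_1)$ and $\rho(b_1)$ have Hilbert--Schmidt norm at most $\epsilon\sqrt r$, where $\epsilon=C\delta^{1/4}$. By \cite{Sz}, a ball of radius $\epsilon\sqrt r$ in the Grassmannian has measure between $(\epsilon/C)^d$ and $(C\epsilon)^d$, where $d=2r(N-r)\ge N$. A union bound over a net gives
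\[
\mathrm{Haar}(\gap<\delta)\le\sum_r(C/\epsilon)^d(C\epsilon)^{2d}\le N(C\delta^{1/4})^N .
\]

Next let $Z$ be Haar distributed on the block diagonal unitary matrices, with block projections $E_b$ of rank at least $m$. By \cite{MM}, a $1$-Lipschitz function of $Z$ deviates from its mean by $t$ with probability at most $Ce^{-cmt^2}$. Put $\tau_b=\Tr(E_b\,\cdot)/\Tr E_b$. If $y$ is a product of $Z^{\pm1}$ and of matrices independent of $Z$, left invariance gives the Schwinger--Dyson identity
\begin{equation}\label{SD}
\sum_{y=uZv}\E\,\tau_b(u)\tau_b(Zv)=\sum_{y=uZ^{-1}v}\E\,\tau_b(uZ^{-1})\tau_b(v).
\end{equation}
Let $e_\ell$ be the largest value of $|\E\tr y|$ over nontrivial words $y$ of length at most $\ell$ in independent Haar unitaries. Apply \eqref{SD}, with one block, to a cyclically reduced word beginning with $Z$. This gives $e_\ell\le\ell(e_{\ell-1}^2+C\ell^2/N^2)$. By induction, $e_\ell\le1/N$ for $\ell\le N^{1/10}$.

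For $t=1,2$, let $\cG_t$ be the set of $\rho_1$ with $\gap(\rho_1)\ge\delta/t$ and with $|\tr\rho_1(y)|\le tN^{-1/3}$ for all $y\neq1$ of length at most $N^{1/10}$. Let $\cG'$ be the set of $\rho_2$ satisfying the same trace condition with $t=1$. By concentration and a union bound, the trace conditions fail with Haar probability at most $\exp(-cN^{17/15})$. By \eqref{compare}, we can choose $\delta$ so that $\rho_1\in\cG_1$ and $\rho_2\in\cG'$ outside $\prob$-probability $e^{-2LN}$.

\step{Step 3. Block rotations:}
Let $\gamma\ne1$ and $|\gamma|\le\sqrt{\log N}$. Each step of the reduction to cyclic normal form removes a syllable and multiplies the length by at most $C$. So $\gamma$ is conjugate to a normal form of length $N^{o(1)}$. If it lies in a factor, Step 2 applies. Otherwise it is $\gamma_1\cdots\gamma_{2l}$ with $l\le\sqrt{\log N}$, where the $\gamma_j$ lie alternately in $\Gamma_1\setminus\langle\mathsf c\rangle$ and $\Gamma_2\setminus\langle\mathsf c\rangle$. Fix $\rho_2\in\cG'$, put $U=\rho_2(\mathsf c)$, and define on all of $U(N)^2$
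\[
f(\rho_1)=\tr\big(\rho_1(\gamma_1)\rho_2(\gamma_2)\cdots\rho_2(\gamma_{2l})\big).
\]

Let $m=\lceil N^{1/20}\rceil$. Split the eigenvalues of $U$, in cyclic order, into groups of sizes between $m$ and $2m$. Let $E_b$ be the corresponding projections and let $Z$ be as in Step 2. Let $\mathcal E=\sum_b\tau_b(\cdot)E_b$ be the conditional expectation onto the span $\mathcal B$ of the $E_b$.

Suppose that $\rho_1\in\cG_2$ and $\rho_1(\mathsf c)=U$. If $M=\rho_i(\gamma_j)$ is a syllable, then $\mathcal E(M)=\mathcal E(m^{-1}\sum_{r<m}U^rMU^{-r})$. The elements $\mathsf c^r\gamma_j\mathsf c^{-r}$ are distinct, since $\mathsf c$ is not a proper power. Therefore
\[
\tr|\mathcal E(M)|^2\le m^{-1}+2N^{-1/3}\le\epsilon_0^2,\qquad\epsilon_0:=2N^{-1/40}.
\]

Let $\epsilon_l$ be the supremum of $|\E\tr(ZM_1Z^{-1}M_2\cdots Z^{-1}M_{2l})|$ over contractions $M_j$, all but at most one of which satisfy $\tr|\mathcal E(M_j)|^2\le\epsilon_0^2$. By cyclicity and the symmetry $Z\mapsto Z^{-1}$, we may take the exception to be $M_{2l}$. Summing \eqref{SD} over $b$ with weights $\tr E_b$ expresses the expectation through $2l-1$ terms $\pm\E\tr(u\,\mathcal E(v))$. Here $u$ is either $ZM_1\cdots Z^{-1}M_{2j}$ with $j<l$, or $ZM_1\cdots M_{2j-1}Z^{-1}$ with $j\le l$.

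Replacing $\mathcal E(v)$ by its mean $b\in\mathcal B$ costs $Cl/m$. As $b$ commutes with $Z$, the resulting term is at most $\epsilon_j$ in the first case and $\epsilon_{j-1}$ in the second. Thus $\epsilon_l\le2l(\max_{j<l}\epsilon_j+Cl/m)$, and $\epsilon_l\le N^{-1/40+o(1)}$. Concentration now gives
\begin{equation}\label{rotate}
\mathbb P_Z\big(|f(Z\rho_1Z^{-1})|>2N^{-1/100}\big)\le C\exp(-cN^{103/100}/\log N).
\end{equation}

\step{Step 4. Returning to the fibre:}
Let $\ell_b$ be the length of the arc spanned by the $b$-th group. Then $\sum\ell_b\le2\pi$, and $\ell_b\le CN^{-1/10}$ by the Erd\H os--Tur\'an inequality. Write $U=e^HZ^{-1}UZ$ with the principal logarithm. The $b$-th block of $H$ has norm at most $C\ell_b$. Its trace lies in $2\pi i\mathbb Z$ and is $o(1)$, so it vanishes. Hence $H\in\mathfrak{su}(N)$, $\|H\|_1\le Cm$ and $\|H\|_2=o(1)$.

In right invariant frames, the differential of $(A,B)\mapsto[A,B]$ is
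\[
\mathsf d(\xi_1,\xi_2)=(1-\Ad(ABA^{-1}))\xi_1+(\Ad A-\Ad[A,B])\xi_2 .
\]
The operator $\mathsf d\mathsf d^*$ is conjugate under $\Ad(AB)$ to $4-\Ad A-\Ad A^{-1}-\Ad B-\Ad B^{-1}$. Consider the vector field
\[
\xi=\mathsf d^*(\mathsf d\mathsf d^*)^{-1}H=\tfrac18\sum_{j\ge0}\mathsf d^*(1-\mathsf d\mathsf d^*/8)^jH .
\]
It has length $o(1)$ on $\cG_2$. So its flow up to time one, started in $\cG_1$, stays in $\cG_2$, and it multiplies the commutator by $e^H$.

The components of the $j$-th term are combinations, with coefficients of bounded total mass, of matrices $H'=yHy^{-1}$ with $|y|\le5(j+1)$. The divergence of such a component is a signed sum, over prefixes $u$ of $y$, of $\Tr u\,\Tr(u^{-1}H')-\Tr(H'u)\Tr u^{-1}$. This expression vanishes for $u=1$. So on $\cG_2$ the terms with $j\le\log^2N$ contribute at most $CmN^{2/3}\log^4N$ to $\dv\xi$. The others contribute at most $CN^2\sum_{j>\log^2N}j(1-\delta/16)^{j-1}=o(1)$. Thus $|\dv\xi|\le N$ on $\cG_2$.

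Let $\Psi_Z$ be conjugation by $Z^{-1}$ followed by this flow. It maps the part of the fibre over $U$ lying in $\cG_1$ injectively into the same fibre. Its Jacobian for $\mu^U$ is at least $e^{-N}$, because left translation preserves the Haar measure of $SU(N)$. Let $S$ be the subset of this part where $|f|>3N^{-1/100}$. Since $f$ is $N^{-1/2+o(1)}$-Lipschitz,
\[
\Psi_Z(S)\subset\{\rho_1\in\cG_2:|f(Z\rho_1Z^{-1})|>2N^{-1/100}\}.
\]
Averaging over $Z$ and using \eqref{rotate}, we find that $S$ has conditional probability at most $\exp(-N^{101/100})$. A union bound over the $N^{o(1)}$ elements $\gamma$ ends the proof.
\end{proof}

Let $\mu_0(dx)=\frac{|X|}{4\pi}\tanh(\pi\sqrt{x-1/4})\,dx$ on $[1/4,\infty)$. This is $|X|$ times the Plancherel measure of $\D$. Summing the heat kernel over $\Gamma$ shows that, uniformly over typical $\rho$,
\begin{equation}\label{bulk}
N^{-1}\Tr e^{-t\Delta}\longrightarrow\int e^{-tx}d\mu_0(x)\qquad(t>0).
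\end{equation}
In particular $N^{-1}\sum_j\delta_{\lambda_j}\to\mu_0$ vaguely.

\section{Main result}

Our effective potential is
\[
\veff(x):=|X|\int_0^{\sqrt{1/4-x}}t\tan(\pi t)\,dt\quad(0<x<\tfrac14),\qquad\veff(x):=0\quad(x\ge\tfrac14).
\]
For $\beta\ge0$, the solution $x\le1/4$ of $-\veff'(x)=\beta$ is
\[
x(\beta):=\frac14-\frac1{\pi^2}\arctan^2\frac{2\beta}{|X|}.
\]

We need four lemmas. The first two are deterministic, and concern boundary values of eigenfunctions.

Let $z$ be the coordinate on the unit circle $\T$. Integrals over $\T$ are normalized. Put $\pi_s(g)\phi=|(g^{-1})'|^s\,\phi\circ g^{-1}$ and $P(w,z)=(1-|w|^2)/|z-w|^2$. Let $F$ be a bounded Hilbert space valued solution of $\Delta F=s(1-s)F$ on $\D$, with $1/2\le s\le1$. By the theorem of Helgason and Lewis \cite{Hel,Le}, there is a unique distribution $T$ on $\T$ with $F(w)=T(P(w,\cdot)^s)$. The distribution belonging to $F\circ g$ is $T_g=T\circ\pi_s(g)$.

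For $0\le\epsilon\le1$, put $|\phi|^2=\sum_n((1+|n|)^{1/4}+\epsilon n^2)|\hat\phi(n)|^2$. For a sesquilinear form $B$ on $C^\infty(\T)$ and weights $s,s'$, put
\[
\nabla B(\phi,\psi)=B(z\phi,z\psi)-B(\phi,\psi),\qquad B_g(\phi,\psi)=B(\pi_s(g)\phi,\pi_{s'}(g)\psi).
\]
Let $\|B\|$ and $\|\nabla B\|$ be the suprema over $g\in G$ of the norms of $B_g$ and $\nabla(B_g)$ with respect to $|\cdot|$. We write $\Av$ for the mean over $\Gamma\backslash G$, and $\phi_0=(1+z)^2$.

\begin{lemma}\label{linear}
Let $s,s'\in[1/2,3/4]$. If $B_\gamma=B$ for all $\gamma\in\Gamma$ and $\|B\|<\infty$, then
\[
\|B\|\le C\big(\|\nabla B\|+|\Av B_g(\phi_0,\phi_0)|\big),
\]
where $C$ depends only on $X$.
\end{lemma}

\begin{proof}
Let $g_r(z)=(z+r)/(1+rz)$, $g_{r,\theta}=e^{i\theta}g_r$ and $\varphi_s=\pi_s(g_r)\phi_0$. For $|\phi|,|\psi|\le1$ we compute in two ways
\[
I=\int B_{gg_{r,\theta}}\big(\phi_0\cdot\phi\circ g_{r,\theta},\ \phi_0\cdot\psi\circ g_{r,\theta}\big)\frac{d\theta}{2\pi}.
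\]
First, $\pi_s(g_{r,\theta})(\phi_0\cdot\phi\circ g_{r,\theta})=\varphi_s(e^{-i\theta}\cdot)\phi$. Therefore
\[
I=\sum_n\hat\varphi_s(n)\overline{\hat\varphi_{s'}(n)}\,B_g(z^n\phi,z^n\psi)
=\langle\varphi_s,\varphi_{s'}\rangle B_g(\phi,\psi)+O_r(\|\nabla B\|).
\]
Here we used that $\varphi_s$ is smooth and that multiplication by $z^n$ has norm $O(1+|n|)$. Also $\langle\varphi_s,\varphi_{s'}\rangle=\int|g_r'|^{1-s-s'}|1+z|^4\ge c$ uniformly in $r$, since $|g_r'|\le1$ where $\Re z\ge0$.

Second, write $\phi_0\cdot\phi\circ g_{r,\theta}=\phi(e^{i\theta})\phi_0+R_\theta$, where
\[
R_\theta(z)=\sum_n\hat\phi(n)e^{in\theta}(1+z)^2\big(g_r(z)^n-1\big).
\]
On $\T$ we have $|g_r-1|\le C(1-r)/|1+z|$ and $|g_r'|\le C(1-r)/|1+z|^2$. So $(1+z)^2(g_r(z)^n-1)$ is bounded and has $H^1$ norm at most $C|n|(1-r)$. Interpolation and Parseval's identity give $\int|R_\theta|^2d\theta\le C(1-r)^{1/4}$. With $b(g)=B_g(\phi_0,\phi_0)$, it follows that
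\[
I=\int(\phi\bar\psi)(e^{i\theta})\,b(gg_{r,\theta})\frac{d\theta}{2\pi}+O\big((1-r)^{1/8}\|B\|\big).
\]

The function $b$ on the compact space $\Gamma\backslash G$ has Lipschitz norm $O(\|B\|)$. The products $\phi\bar\psi$ lie in a fixed compact subset of $L^1(\T)$. By mixing of the geodesic flow, arcs of the circles $\theta\mapsto gg_{r,\theta}$ equidistribute as $r\to1$, uniformly in $g$ (see \cite{EM}). Hence $|I|\le|\Av b|+o(1)\|B\|$ as $r\to1$, uniformly in all the data. Fix $r$ close to $1$ and compare the two computations.
\end{proof}

For a unitary representation $\pi$, let $\Pi$ be the orthogonal projection from $(1,0)$-forms onto holomorphic forms, with coefficients in the Hilbert--Schmidt operators under $\Ad\pi$. The inner product is $\langle f\,dw,f'dw\rangle=2\int_X\Tr(ff'^*)\,d^2w$, where $d^2w$ is Euclidean area.

\begin{lemma}\label{rigidity}
For each $k$ there is $\beta_0=\beta_0(X,k)>0$ with the following property. Let $F_1,\dots,F_k$ be nonzero orthogonal sections of a unitary representation of $\Gamma$, with $\|F_i\|_{L^2}^2\le\beta_0$ and $\Delta F_i=x_iF_i$, $x_i\le1/4$. Let $T^i$ be their boundary distributions. Put $\vartheta\,dw=\Pi\sum_iF_i(\bar\partial F_i)^*dw$ and $\vartheta_g=\vartheta(g0)g'(0)$. Suppose that
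\begin{equation}\label{loop}
\langle T^i_g(z\phi),T^j_g(z\psi)\rangle-\langle T^i_g\phi,T^j_g\psi\rangle=-4\pi\langle\vartheta_g^*T^i_g\phi,T^j_g(z\psi)\rangle
\end{equation}
for all $i,j$, all $g\in G$ and all trigonometric polynomials $\phi,\psi$. Then $x_i=x(\|F_i\|_{L^2}^2)$ for every $i$.
\end{lemma}

\begin{proof}
Write $x_i=s_i(1-s_i)$ with $s_i=\frac12+\nu_i\in[\frac12,1]$. Put $m_i=\|F_i\|_{L^2}^2/|X|$ and $K^{ij}(\phi,\psi)=\langle T^i\phi,T^j\psi\rangle$. Regard $T^i_n=T^i_g(z^n)$ as a function of $g$. We drop the index $i$ when it is fixed. Elliptic estimates give $\|\vartheta_g\|_2\le C\beta_0$.

\step{Step 1. The means:}
Let $\partial,\bar\partial$ act on a function of $g$ by differentiating at $w=0$ its value at $g\circ\frac{z+w}{1+\bar wz}$. The definition of $\pi_s$ gives
\begin{equation}\label{ladder}
\partial T_n=(s-n)T_{n-1},\qquad\bar\partial T_n=(s+n)T_{n+1}.
\end{equation}
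Since $\Av\bar\partial\langle T^i_n,T^j_{n+1}\rangle=0$, we get
\begin{equation}\label{means}
(n+s_i)\Av\langle T^i_{n+1},T^j_{n+1}\rangle=(n+1-s_j)\Av\langle T^i_n,T^j_n\rangle .
\end{equation}
Average \eqref{loop} with $i=j$ and $\phi=\psi=1$. By \eqref{means}, this yields $2\nu m/s\le C\beta_0m$. So $\nu\le1/16$ if $\beta_0$ is small. Define, for $n\in\mathbb Z$,
\[
\sigma_0=1,\qquad\omega_n=\frac{\sigma_n}{n+1-s}=\frac{\sigma_{n+1}}{n+s}.
\]
Then $1\le\sigma_n\le C(1+|n|)^{1/8}$ and $|\omega_n|\le C(1+|n|)^{-7/8}$. Rotation invariance, orthogonality and \eqref{means} give
\begin{equation}\label{means2}
\Av\langle T^i_n,T^j_{n'}\rangle=\delta_{ij}\delta_{nn'}\,m_i/\sigma^i_n .
\end{equation}

\step{Step 2. Regularity:}
Let $\epsilon>0$. We argue as in \cite{BR} that $\|K^{ii}\|<\infty$. By \eqref{means2}, $\sum_n\|T_n\|^2/(1+n^2)$ is finite for some $g$. So $T$ is bounded on $H^1(\T)$, and the $T_g$ are uniformly bounded because $\Gamma\backslash G$ is compact.

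By \eqref{loop}, $\|\nabla K^{ii}\|\le C\beta_0\|K^{ii}\|$. For small $\beta_0$, Lemma \ref{linear} and \eqref{means2} give $\|K^{ii}\|\le C\beta_0$, uniformly in $\epsilon$. From now on $\epsilon=0$. We have shown that $\|K^{ij}\|\le C\beta_0$. Consequently, for $l=0,1$,
\begin{equation}\label{HS}
\Big\|\sum_na_nT_nT_{n+l}^*\Big\|_2^2\le C\sum_n|a_n|^2(1+|n|)^{1/2}.
\end{equation}

\step{Step 3. The holomorphic projection:}
The functions $u_n=T_nT_n^*$ are sections of $\Ad\pi$, and the $v_n=T_nT_{n+1}^*$ are coefficients of $(1,0)$-forms. The form $F(\bar\partial F)^*dw$ corresponds to $sv_0$. By \eqref{ladder},
\[
\partial u_n=(s+n)v_n+(s-n)v_{n-1},\qquad\omega_n\bar\partial v_n=\sigma_{n+1}u_{n+1}-\sigma_nu_n .
\]
As $\Pi\partial u_n=0$, the first identity shows that $(n+s)\sigma_n\Pi v_n$ does not depend on $n$.

By \eqref{HS}, the series $\Sigma=\sum\omega_nv_n$ converges uniformly. By the second identity, summation by parts and \eqref{HS}, we have $\|\bar\partial\sum(1-|n|/R)_+\omega_nv_n\|_2^2\le CR^{-1/4}$. So $\Sigma$ is holomorphic, and
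\[
\Sigma=\Pi\Sigma=\sum_{n\in\mathbb Z}\frac{\Pi(sv_0)}{(n+s)(n+1-s)}=\frac{\pi\tan\pi\nu}{\nu}\,\Pi(sv_0).
\]
The last factor is read as $\pi^2$ when $\nu=0$. Equation \eqref{loop} now closes:
\begin{equation}\label{riccati}
\nabla K^{ij}_g(\phi,\psi)=-\sum_{l=1}^k\frac{4\nu_l}{\tan\pi\nu_l}\sum_n\omega^l_nK^{il}_g(\phi,z^n)K^{lj}_g(z^{n+1},z\psi).
\end{equation}

\step{Step 4. Invariance under $G$:}
The form $\Av K_g^{ij}$ is $G$-invariant. So $B^{ij}=K^{ij}-\Av K_g^{ij}$ satisfies $B^{ij}_g=K^{ij}_g-\Av K_g^{ij}$ and has mean zero. The right side of \eqref{riccati} is a bounded quadratic map of forms, because $|\omega_n|(1+|n|)^{1/4}$ is bounded. Subtracting from \eqref{riccati} its mean, we obtain
\[
\|\nabla B^{ij}\|\le C\beta_0\max_{i',j'}\|B^{i'j'}\|.
\]
For small $\beta_0$, Lemma \ref{linear} forces $B^{ij}=0$. We may thus insert \eqref{means2} into \eqref{riccati}. With $i=j$ and $\phi=\psi=1$ we get $2\nu m/s=\frac{4\nu}{\tan\pi\nu}m^2/s$. Since $m>0$, this means $m=\frac12\tan\pi\nu$, which is the claim.
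\end{proof}

We turn to calculus on $\mathcal M_N$. Realize $\rho$ by a flat connection on the trivial Hermitian bundle. Lift sections to $\D$, and trivialize by parallel transport from $0$. Let $D_\alpha$ be the derivative in a harmonic direction $\alpha$, extended complex linearly in $\alpha$. If $\eta$ is the lift of a fixed, possibly distributional, section of the trivial bundle, then
\begin{equation}\label{variation}
D_\alpha\eta=\mathsf A\eta,\qquad D_\alpha\eta^*=-\eta^*\mathsf A,\qquad\mathsf A(w)=\int_0^w\alpha .
\end{equation}
Write $\eta(\chi)=\int_\D\chi\eta$, with hyperbolic area. Let $\|\eta\|_-$ be the $H^{-2}$ norm of $\eta$ on a fixed relatively compact disc containing a closed fundamental domain. For an operator $Y$, let $\xi_Y$ be the holomorphic form such that $\langle\xi_Y,f\,dw\rangle=\Tr(f(0)^*Y)$ for all holomorphic $f\,dw$. Its $C^r$ norms are $O(\|Y\|_2)$.

\begin{lemma}\label{divergence}
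Fix $\chi,\chi'\in C_c^\infty(\D)$ and $M,\delta>0$. Let $\|\eta\|_-,\|\eta'\|_-\le M$ and $Y=\eta(\chi)\eta'(\chi')^*$. Uniformly over $\delta$-typical $\rho$,
\[
\frac1N\dv\xi_Y=\frac1{2\pi}\Big(\langle\eta(w\chi),\eta'(\chi')\rangle-\langle\eta(\chi),\eta'(\bar w\chi')\rangle\Big)+o(1).
\]
Here $\dv\xi_Y$ is the trace of $\alpha\mapsto D_\alpha\xi_Y$, compressed to the harmonic forms. If only $\gap(\rho)\ge\delta$, the left side is $O(\log^2N)$.
\end{lemma}

\begin{proof}
By the Poincar\'e inequality on a large disc, $\gap(\rho)\ge\delta$ bounds the nonzero spectrum of $\Delta$ for $\Ad\rho$ away from $0$. By Hodge theory, the same holds for the Laplacian $\Box$ on $(1,0)$-forms. So for $t\geq1$ the kernels of $\Pi$ and $e^{-t\Box}$, as operators on $M_N(\mathbb C)=\mathbb C^N\otimes\overline{\mathbb C^N}$, differ by $O(e^{-ct})$, together with their derivatives. The same is true on $\D$, where $\Pi$ has the kernel $(2\pi)^{-1}(1-w\bar w')^{-2}$.

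Let $f_a\,dw$ be an orthonormal basis of the holomorphic forms. We claim that, in operator norm and locally uniformly,
\begin{equation}\label{bergman}
\frac1N\sum_af_a(w)f_a(w')^*,\ \ \frac1N\sum_af_a(w')^*f_a(w)=\frac1{2\pi(1-w\bar w')^2}+O(e^{-c\sqrt{\log N}}).
\end{equation}
Up to a transpose, the two matrices are the normalized partial traces of the kernel of $\Pi$. The kernel of $e^{-t\Box}$ is $\sum_\gamma k_{t,\gamma}(w,w')\rho(\gamma)\otimes\overline{\rho(\gamma)}$, where $k_{t,1}$ is the kernel on $\D$. Gaussian bounds give $\sum_\gamma e^{|\gamma|}|k_{t,\gamma}|\le Ce^{Ct}$. So the terms $\gamma\ne1$ contribute at most $Ce^{Ct}(N^{-1/100}+e^{-\sqrt{\log N}})$ to either partial trace. Taking for $t$ a small multiple of $\sqrt{\log N}$ proves \eqref{bergman}.

Let $e$ run over an orthonormal basis of the real tangent space. Extend $e$ to nearby connections by its harmonic projection $\tilde e$. Then $D_e\tilde e$ is orthogonal to the harmonic forms. Differentiating the equations $d\tilde e=0$ and $d^*\tilde e=0$, and using $[e\wedge*e]=0$, gives $D_e\tilde e=-d^*\Delta^{-1}[e\wedge e]$. Hence
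\[
\dv\xi_Y=\sum_eD_e\langle\xi_Y,\tilde e\rangle=\sum_a\Tr\big(f_a(0)^*D_{f_adw}Y\big)+\Tr(\mathsf H^*Y).
\]
Here $\mathsf H$ is the coefficient of $dw$ at $0$ in $-d^*\Delta^{-1}S$, and
\[
S=\sum_e[e\wedge e]=-2\sum_a[f_a,f_a^*]\,dw\wedge d\bar w .
\]
By \eqref{variation} and \eqref{bergman}, the sum over $a$ gives the stated main term. The errors in \eqref{bergman} are holomorphic in $w$, so they may be paired with $\eta$ and $\eta'$.

The form $S$ is traceless, and its pointwise operator norm is $O(Ne^{-c\sqrt{\log N}})$ by \eqref{bergman}. Write $\Delta^{-1}S=\int_0^\infty e^{-t\Delta}S\,dt$. For $t\le\log^2N$, use that the gradient of the heat kernel has $L^1$ norm $O(1+t^{-1/2})$. For larger $t$, use the spectral gap. This gives $\|\mathsf H\|=o(N)$, while $\|Y\|_1=O(1)$. Without the trace condition the left sides of \eqref{bergman} are still bounded, which gives the last assertion.
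\end{proof}

We now define the tilt. Fix $p\ge1$ and put $h=e^{-p\Delta}$. For integers $\bn=(n_1\ge\dots\ge n_k\ge n_{k+1}=0)$, let
\[
Z_\bn=\E\,s_\bn(e^{-p\lambda_1},e^{-p\lambda_2},\dots),
\]
where $s_\bn$ is the Schur function. For $k=1$ this is the averaged partition function of $n_1$ free bosons, and the outlier will appear as their condensate. Write $\mathbf 1=(1,\dots,1)\in\mathbb Z^k$.

\begin{lemma}\label{ratio}
There is $C_1=C_1(X,k)$ such that, if $pn_i/N\to\beta_i$ with $\beta_0\ge\beta_1\ge\dots\ge\beta_k>C_1p^{-1/2}$, then
\[
\limsup_{N\to\infty}\Big|\frac1p\log\frac{Z_{\bn+\mathbf 1}}{Z_\bn}+\sum_{i=1}^kx(\beta_i)\Big|\le C_1p^{-1/2}.
\]
\end{lemma}

\begin{proof}
Unless stated otherwise, constants in this proof may depend on $p$.

\step{Step 1. A Gaussian representation:}
Given $\rho$, let $\eta_1,\dots,\eta_k$ be independent complex white noises of variance $1/N$ on the $L^2$ sections. Let $Q_{ij}=\int_X\eta_i^*h\eta_j$, with leading principal submatrices $Q_{[i]}$, and put
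\[
W=\prod_{i=1}^k(\det Q_{[i]})^{n_i-n_{i+1}}.
\]
If $Q=LL^*$ with $L$ lower triangular, then
\[
d\log W=N\Tr(\kappa\,dQ),\qquad\kappa:=(L^*)^{-1}\diag(n_i/N)L^{-1}.
\]
In particular $\kappa Q$ has the eigenvalues $n_i/N$.

The weight $W$ is the squared norm of $\bigotimes_i(h^{1/2}\eta_1\wedge\dots\wedge h^{1/2}\eta_i)^{\otimes(n_i-n_{i+1})}$, a vector in the irreducible module of highest weight $\bn$. By Schur's lemma and finite rank approximation, its Gaussian mean is $c_\bn s_\bn(h)$, with $c_\bn$ independent of $h$. Taking for $h$ a projection of rank $k$ gives $c_\bn s_\bn(\mathbf 1)=\prod_iN^{-n_i}(n_i+k-i)!/(k-i)!$. Let $\qrob$ be the law of $(\rho,\eta)$ tilted by $W$. Then
\begin{equation}\label{ratio2}
Z_{\bn+\mathbf 1}/Z_\bn=(1+o(1))\,\qrob[\det\kappa^{-1}],
\end{equation}
where $\qrob[\,\cdot\,]$ is the expectation.

The embedding of $L^2$ in $H^{-2}$ is Hilbert--Schmidt, so $\E\exp(cN\|\eta_i\|_-^2)\le e^{CN}$. Dirichlet bracketing on a small disc gives $\lambda_N\le C$. So $Q$ dominates a multiple of a Wishart matrix, and $\|Q^{-1}\|>M$ has probability at most $(C/M)^{N/2}$. These bounds also show that $W/\E W$ has $L^2$ norm at most $e^{CN}$. By Proposition \ref{typical}, there are $\delta,M$ such that
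\begin{equation}\label{good}
\rho\text{ is $\delta$-typical},\qquad\max_i\|\eta_i\|_-\le M,\qquad\|Q^{-1}\|\le M
\end{equation}
outside an event of exponentially small $\qrob$-probability. By H\"older's inequality, we may also arrange that this event contributes $o(1)$ to \eqref{ratio2}.

\step{Step 2. Two integrations by parts:}
Let $\cC_{ij}(\chi,\chi')=\langle\eta_i(\chi),\eta_j(\chi')\rangle$. For a smooth $\Ad\rho$-valued $1$-form $\alpha$, put
\[
J(\alpha)_{ij}=\int_X\int_\D h(w,w')\,\eta_i(w)^*\Big(\int_w^{w'}\alpha\Big)\eta_j(w').
\]
Here $h(w,w')$ is the heat kernel of $\D$ and the inner integral is along the geodesic. Under \eqref{good}, $\|J(\alpha)\|\le C\|\alpha\|_{C^4}$. By \eqref{variation}, $J(\alpha)=D_\alpha Q$ for harmonic $\alpha$. We claim that, for fixed $\chi,\chi'\in C_c^\infty(\D)$ and $Y=\eta_i(\chi)\eta_j(\chi')^*$, both
\begin{align}
R_1&=\delta_{ij}\langle\chi,\chi'\rangle-\cC_{ij}(\chi,\chi')+\sum_l\kappa_{jl}\,\cC_{il}(\chi,h\chi'),\label{R1}\\
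R_2&=\frac1{2\pi}\big(\cC_{ij}(w\chi,\chi')-\cC_{ij}(\chi,\bar w\chi')\big)+\Tr\big(\kappa J(\xi_Y)\big)\label{R2}
\end{align}
tend to $0$ in $\qrob$-probability.

Let $\Theta$ be a Lipschitz cutoff in $\gap(\rho)$, $\|\eta_i\|_-$ and $\|Q^{-1}\|$. It equals $1$ under \eqref{good}, and vanishes unless these three bounds hold with $\delta/2$ and $2M$. In particular its support in $\mathcal M_N$ is compact. For a vector field $\Xi$ and a gauge invariant function $f$, integration by parts reads
\begin{equation}\label{ibp}
\qrob\big[\Theta f\cdot N^{-1}(\dv\Xi+\Xi\log W)\big]=-N^{-1}\qrob[\Xi(\Theta f)],
\end{equation}
where the divergence refers to the untilted law.

For $R_1$, let $\Xi$ be the holomorphic derivative in $\eta_j$ in the direction of the section $\sum_\gamma\overline{\chi'\circ\gamma^{-1}}\,\rho(\gamma)\eta_i(\chi)$. Then
\[
N^{-1}\dv\Xi=\delta_{ij}\sum_\gamma\tr\rho(\gamma)\langle\chi,\chi'\circ\gamma^{-1}\rangle-\cC_{ij}(\chi,\chi'),
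\]
and $N^{-1}\Xi\log W$ is the last term of \eqref{R1}. Take $f=\bar R_1$. Since $\Xi(\Theta f)$ is bounded, \eqref{ibp} gives $\qrob[\Theta|R_1|^2]\to0$.

For $R_2$, let $\Xi=D_{\xi_Y}$. The law of white noise does not depend on the connection. So \eqref{ibp} is the divergence theorem on $\mathcal M_N$, applied to the Gaussian mean of $W\Theta f\xi_Y$; here we use Proposition \ref{known}(i). By Lemma \ref{divergence}, the factor multiplying $\Theta f$ is $R_2+o(1)$ under \eqref{good}, and is $O(\log^2N)$ on the support of $\Theta$.

Let $R_{2,t}$ be obtained from $R_2$ by using the kernel of $e^{-t\Box}$ in place of that of $\Pi$ to define $\xi_Y$. Then $|R_2-R_{2,t}|\le Ce^{-ct}$. Expand this kernel as a sum over $\Gamma$, and use $\rho(\gamma)\eta(\chi)=\eta(\chi\circ\gamma^{-1})$. The term $J$ in $R_{2,t}$ becomes a pairing of $\cC\otimes\cC$ with a fixed smooth kernel of superexponential decay. So $R_{2,t}$ is a function of $\cC$ alone, and is weakly continuous under \eqref{good}. By \eqref{variation}, the local norms of $\Xi\cC$ grow at most linearly in the distance between its two arguments. Thus $\Xi(\Theta\bar R_{2,t})$ is bounded for fixed $t$. Take $f=\bar R_{2,t}$, and let $N\to\infty$ and then $t\to\infty$. This proves the claim.

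The same argument applies after any change of coordinates $g\in G$.

\step{Step 3. The condensate:}
By \eqref{ratio2} and Step 2, it suffices to treat deterministic sequences $(\rho,\eta)$ which satisfy \eqref{good}, and along which $R_1,R_2\to0$ for a countable dense set of $\chi,\chi',g$. We must show that each limit point $(\cC,\kappa)$ of such a sequence satisfies
\begin{equation}\label{goal}
\Big|p^{-1}\log\det\kappa-\sum_ix(\beta_i)\Big|\le C_1p^{-1/2}.
\end{equation}
The limit $\cC$ is positive semidefinite and $\Gamma$-invariant. It extends to test functions whose derivatives decay superexponentially, and $h$ preserves this class. Both \eqref{R1} and \eqref{R2} are covariant under unitary changes of basis of $\mathbb C^k$. So we may assume that $\kappa=\diag(e^{px_i})$ with real $x_i$.

Put $H_i=e^{px_i}h$. The equation $R_1=0$ says that $\cC_{ij}(\chi,(1-H_j)\chi')=\delta_{ij}\langle\chi,\chi'\rangle$. Taking $i=j$ and $\chi=(1-H_i)\chi'$ shows that $H_i\le1$ on $L^2(\D)$. Thus $x_i\le1/4$. Iterating the equation and its adjoint gives
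\[
\cC_{ij}(\chi,\chi')=\delta_{ij}\langle(1-H_i)^{-1}\chi,\chi'\rangle+\lim_{l\to\infty}\cC_{ij}(H_i^l\chi,H_j^l\chi').
\]
The first term is the sum of a geometric series, which converges by positivity. The second is positive semidefinite and $\Gamma$-invariant, and is unchanged by $\chi\mapsto H_i\chi$. Hence $\cC$ is the Gram form of the equivariant distributions
\[
\tilde\eta_i=\eta_i^0\oplus p^{-1/2}F_i,\qquad\eta_i^0(\chi)=(1-H_i)^{-1/2}\chi\otimes e_i\in L^2(\D)\otimes\mathbb C^k,
\]
where the $F_i$ take values in some unitary representation of $\Gamma$ and $H_iF_i=F_i$. So $F_i$ is a smooth section with $\Delta F_i=x_iF_i$. Also $\|\tilde\eta_i\|_-\le M$, by Fatou's lemma.

Eigensections with different eigenvalues are orthogonal. After a further change of basis commuting with $\kappa$, all the $F_i$ are orthogonal. The matrix $Q$ is a continuous function of $\cC$, and in the limit
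\[
p\kappa Q=\diag\Big(\|F_i\|_{L^2}^2+p\int\frac{d\mu_0(x)}{e^{p(x-x_i)}-1}\Big).
\]
The density of $\mu_0$ is at most $|X|\sqrt{x-1/4}$. So the second summand is at most $C(X)p^{-1/2}$, with $C(X)$ independent of $p$. The eigenvalues of $p\kappa Q$ are the $\beta_i$. After reordering, and for $C_1\ge C(X)$, we conclude that
\begin{equation}\label{mass}
0<\beta_i-C(X)p^{-1/2}\le\|F_i\|_{L^2}^2\le\beta_i .
\end{equation}

\step{Step 4. Passing to the boundary:}
In the limit, $|R_{2,t}|\le Ce^{-ct}$. This quantity depends only on $\cC$, so we may compute it from $\tilde\eta$. In any unitary representation, $e^{-t\Box}$ converges strongly to $\Pi$. It follows that $R_2=0$ holds for $\tilde\eta$, and by continuity it holds for all $\chi,\chi'$.

We choose test functions that remove $\eta_i^0$. Write $x_i=s(1-s)$ with $s\in[1/2,1]$, and let $\Phi_n(r)=\int_\T P(r,z)^sz^n$. The radial function $\Phi_0(|w|)$ is positive and is not in $L^2(\D)$. Moreover $\Phi_n/\Phi_0\to1$ as $r\to1$. Take smooth radial cutoffs $b_R\uparrow1$, and put $\chi_R=b_R\Phi_0/\int b_R\Phi_0^2$. Since $\int_\T F_i(rz)z^n=\Phi_n(r)T^i(z^n)$, every polynomial $q(w,\bar w)$ satisfies
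\[
F_i(\chi_Rq)\longrightarrow T^i(q|_\T).
\]

On the other hand, the heat kernel is positive, so $\|\eta_i^0(\chi_Rq)\|\le\sup_\D|q|\cdot\|\eta_i^0(\chi_R)\|$. The spherical transform of $\chi_R$ is bounded by $\int\chi_R\Phi_0=1$ on $[1/4,\infty)$. It tends to $0$ in $L^2(\mu_0)$, because $\|\chi_R\|_{L^2}\to0$. The function $(1-e^{-p(x-1/4)})^{-1}$ is $\mu_0$-integrable near $1/4$ and bounded elsewhere. Hence $\eta_i^0(\chi_Rq)\to0$.

Insert such test functions in $R_2=0$, with boundary values $\phi$ and $z\psi$. Then $Y$ converges in Hilbert--Schmidt norm to $p^{-1}T^i\phi\,(T^j(z\psi))^*$. For this $Y$, the form $\xi_Y=f\,dw=d\mathsf A$ acts only on the summand containing the $F_l$. By Duhamel's formula,
\begin{align*}
e^{px_l}J(\xi_Y)_{ll}&=p^{-1}e^{px_l}\langle[h,\mathsf A]F_l,F_l\rangle=-\langle[\Delta,\mathsf A]F_l,F_l\rangle\\
&=4\int_XF_l^*f\,\bar\partial F_l\,d^2w=2\langle\xi_Y,F_l(\bar\partial F_l)^*dw\rangle .
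\end{align*}
The sum over $l$ is $2\Tr(\vartheta(0)^*Y)$. Thus $R_2=0$ is exactly \eqref{loop} at $g=1$. In the same way we obtain \eqref{loop} for a dense set of $g$, and hence for all $g$.

Lemma \ref{rigidity} now gives $x_i=x(\|F_i\|_{L^2}^2)$. Since $x(\cdot)$ is Lipschitz, \eqref{mass} implies \eqref{goal}.
\end{proof}

We can now state and prove the theorem.

\begin{theorem}\label{main}
Let $X$ be a closed hyperbolic surface and let $k\ge1$. There is $x_*=x_*(X,k)\in(0,1/4)$ such that the following hold.
\begin{itemize}
\item[(i)] Let $\widehat{\prob}(S)$ be the probability that the spectrum of $\Delta$ meets $S$. For every open $O\subset(x_*,\infty)$ and every closed $F\subset[x_*,\infty)$,
\[
\liminf_{N\to\infty}\frac1N\log\widehat{\prob}(O)\ge-\inf_O\veff,\qquad
\limsup_{N\to\infty}\frac1N\log\widehat{\prob}(F)\le-\inf_F\veff .
\]
\item[(ii)] The vector $(\lambda_i\wedge\frac14)_{i\le k}$ satisfies the large deviation bounds in scale $1/N$, with rate function $\sum_i\veff(x_i)$, for all relatively open and all closed subsets of $\{x_*\le x_1\le\dots\le x_k\le\frac14\}$.
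\item[(iii)] If $x_*<x_1\le\dots\le x_k<\frac14$, then
\[
\lim_{N\to\infty}\frac1N\log\prob(\lambda_1\le x_1,\dots,\lambda_k\le x_k)=-\sum_{i=1}^k\veff(x_i).
\]
\end{itemize}
\end{theorem}

By monotonicity, $\prob(\lambda_1\le x)$ decays exponentially for every $x<1/4$. Together with \eqref{bulk}, this shows that $\lambda_1\to1/4$ in probability.

\begin{proof}
We may assume that $\beta_0(X,k)$ decreases in $k$. Put $x_*=x(\beta_0)$ and $\lambda_i'=\lambda_i\wedge\frac14$. For $\beta_0\ge\beta_1\ge\dots\ge\beta_k\ge0$, let
\[
\Lambda_N(\beta)=\frac1N\log\E\exp\Big(-N\sum_i\beta_i\lambda_i'\Big).
\]
These functions are uniformly Lipschitz.

\step{Step 1. Comparison of $\Lambda_N$ with $Z_\bn$:}
In a semistandard tableau, the entries of row $i$ are at least $i$. With $t_i=e^{p\lambda_i'-1}$, the tableau formula therefore gives
\begin{align*}
\prod_ie^{-pn_i\lambda_i}\le s_\bn(h)&\le\prod_i\Big(t_i^{-n_i}\prod_{j\ge i}(1-t_ie^{-p\lambda_j})^{-1}\Big)\\
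&\le\exp\Big(-p\sum_in_i\lambda_i'+\sum_in_i+2ke^{p/4}\Tr h\Big).
\end{align*}
For typical $\rho$ and large $N$, \eqref{bulk} gives $\lambda_k\le\frac14+o(1)$ and $e^{p/4}\Tr h\le C(X)Np^{-3/2}$. For all $\rho$ we have $\Tr h\le CN$, so the other $\rho$ are negligible by Proposition \ref{typical}. Hence, for $pn_1/N\le\beta_0$,
\begin{equation}\label{sandwich}
N^{-1}\log Z_\bn=\Lambda_N(p\bn/N)+O(1/p)+o(1),
\end{equation}
where the implied constant depends only on $X$ and $k$.

\step{Step 2. The limit of $\Lambda_N$:}
Fix $0<\epsilon<\beta_k$ and take $p$ large. Lemma \ref{ratio} applies along every subsequence, so it holds uniformly for $\epsilon/2\le pn_k/N\le pn_1/N\le\beta_0$. Sum it over $\lfloor N(\beta_k-\epsilon)/p\rfloor$ consecutive steps in the direction $\mathbf 1$. By \eqref{sandwich},
\[
\Lambda_N(\beta)-\Lambda_N(\beta-(\beta_k-\epsilon)\mathbf 1)=-\sum_i\int_{\beta_i-\beta_k+\epsilon}^{\beta_i}x(b)\,db+O(p^{-1/2})+o(1).
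\]
Let $N\to\infty$, then $p\to\infty$, then $\epsilon\to0$. The last coordinate of $\beta-\beta_k\mathbf 1$ vanishes, so induction on $k$ gives
\begin{equation}\label{laplace}
\lim_{N\to\infty}\Lambda_N(\beta)=-\sum_i\int_0^{\beta_i}x(b)\,db=-\sum_i\big(\beta_ix(\beta_i)+\veff(x(\beta_i))\big).
\end{equation}

\step{Step 3. The large deviation bounds:}
Let $x_*\le x_1\le\dots\le x_k\le\frac14$ and put $\beta_i=-\veff'(x_i)$. By Chebyshev's inequality and \eqref{laplace},
\[
\limsup_{N\to\infty}\frac1N\log\prob(\lambda_i'\le x_i+\epsilon\text{ for all }i)\le-\sum_i\veff(x_i)+k\beta_0\epsilon .
\]
This gives the upper bound in (iii), and by compactness the one in (ii).

Suppose now that $x_*<x_1<\dots<x_k<\frac14$. Then \eqref{laplace} holds in a neighbourhood of $\beta$, and the limit has gradient $-(x_1,\dots,x_k)$ at $\beta$. So, under the law tilted by $\exp(-N\sum\beta_i\lambda_i')$, each $\lambda_i'$ tends to $x_i$ in probability. Undoing the tilt, we get for every $\epsilon>0$
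\[
\liminf_{N\to\infty}\frac1N\log\prob(|\lambda_i-x_i|<\epsilon\text{ for all }i)\ge-\sum_i\veff(x_i).
\]
Such points are dense and $\veff$ is continuous. The lower bounds in (ii) and (iii) follow.

Finally we prove (i). If $O$ meets $[\frac14,\infty)$, then $\widehat{\prob}(O)\to1$ by \eqref{bulk}. Otherwise we use $\widehat{\prob}(O)\ge\prob(\lambda_1\in O)$. If $F$ meets $[\frac14,\infty)$, there is nothing to prove. Otherwise we use $\widehat{\prob}(F)\le\prob(\lambda_1\le\max F)$. In both cases the bounds above with $k=1$ apply.
\end{proof}

\begin{remark}\label{window}{\textup(The interval must depend on $X$\textup)}
Fix $x\in(0,1/4)$. Choose a one-holed torus $X_1$ whose geodesic boundary is so short that its lowest Dirichlet eigenvalue is below $x/2$. Embed it in a surface $X$ of genus $\mathsf g\ge3$, with $\pi_1(X_1)=\Gamma_1$.

Suppose that $\rho(a_1)$ and $\rho(b_1)$ move a fixed unit vector by less than $\epsilon$. A partition of unity then gives a section over $X_1$ of length $1+O(\epsilon)$ and gradient $O(\epsilon)$. Multiplying it by the Dirichlet eigenfunction shows that $\lambda_1\le x$, for some $\epsilon=\epsilon(X_1,x)>0$. This event has Haar probability at least $e^{-CN}$, with $C$ independent of $\mathsf g$. The density $q_2/\int q_1q_2$ of $\rho_1$ tends to $1$ uniformly, because $|q_2-1|\le\sum_{\alpha\ne1}d_\alpha^{-2}\to0$ by \cite{GLM}.

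So $\prob(\lambda_1\le x)\ge\frac12e^{-CN}$ for large $N$, whereas $\veff(x)$ is proportional to $\mathsf g-1$. Thus \eqref{intro} fails at $s(1-s)=x$ once $\mathsf g$ is large.
\end{remark}

\end{document}
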